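\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\CCdim}{CCdim}
\DeclareMathOperator{\AFdim}{AFdim}
\DeclareMathOperator{\Fdim}{Fdim}
\DeclareMathOperator{\FS}{FS}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\reg}{regret}
\DeclareMathOperator{\relint}{relint}
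\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Fixed-Point Lower Bound on the\\ Convex Calibration Dimension of Multiclass Loss Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the convex calibration dimension of a loss matrix, that is, the least number of real-valued functions that a consistent convex surrogate method has to learn. Two general lower bounds on this quantity are known: the feasible subspace bound of Ramaswamy and Agarwal (2016), and its refinement by flats due to Finocchiaro, Frongillo and Waggoner (2021). Both test a surrogate at a label distribution fixed in advance. We show that the test distribution may instead be any continuous function of the surrogate's own approximate gradients. This gives a new lower bound, the \emph{adaptive flat dimension}, which holds for every loss matrix and every convex surrogate; the earlier arguments correspond to constant functions. The gain can be almost as large as the universal upper bound of $n-1$ for $n$ labels permits. For every $\delta>0$ we give cost-sensitive classification losses with a reject option for which the feasible subspace bound is at most $1$, the flat bound is $O(1/\delta)$, and the new bound is $\Omega(n^{1-\delta})$. For almost all cost patterns in the same family, the flat bound is $O(\ln n)$ and the new bound is $\Omega(n/\ln^3 n)$. In particular, no function of the earlier bounds controls the convex calibration dimension from above.
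\end{abstract}

\noindent\textbf{Keywords:} Statistical consistency, convex surrogates, convex calibration dimension, lower bounds, fixed points, reject option, tournaments.

\section{Introduction}
\label{sec:intro}

A learning problem with $n$ labels and $k$ possible predictions is described by a loss matrix $L\in\R_+^{n\times k}$. Such a problem is usually solved by minimizing a convex surrogate loss over $\R^d$-valued functions and decoding the result. This procedure is consistent when the surrogate is calibrated for $L$. \citet{RA16} introduced the \emph{convex calibration dimension} $\CCdim(L)$, the least $d$ for which a calibrated convex surrogate exists. Their main result (Theorem~16) states that
\begin{equation}
\label{eq:RA}
\CCdim(L)\ \ge\ \|p\|_0-\mu_{\cQ_t}(p)-1
\end{equation}
whenever the prediction $t$ is optimal for the label distribution $p$. Here $\cQ_t$ is the polytope of distributions for which $t$ is optimal, and $\mu_{\cQ_t}(p)$ is the dimension of its smallest face containing $p$. Roughly speaking, \eqref{eq:RA} counts the independent ties between optimal predictions at $p$. \citet{FFW21} sharpened it by using the fact that $\cQ_t$ must contain an entire \emph{flat} through $p$, a slice of the probability simplex of codimension at most $d$.

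Both arguments first choose $p$ and then apply the first-order optimality condition to the surrogate at $p$. They do not use the fact that the flats at different distributions all come from the same surrogate. In this paper we show that this fact carries a great deal of information, and that a fixed-point argument extracts it. The test distribution is allowed to react continuously to the equations of the flat, and a calibrated surrogate must still supply a flat through it. The resulting lower bound is the \emph{adaptive flat dimension} $\AFdim(L)$.

As an application we study cost-sensitive classification with a reject option. For each pair of classes, one of the two possible confusions is cheap and the other is expensive, so the costs are described by a tournament. At most two predictions are ever tied, and suitable flats of very low codimension pass through every distribution. Nevertheless, for most tournaments a calibrated convex surrogate needs nearly as many dimensions as it takes to estimate all the class probabilities.

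\subsection{Related Work}

Calibration was developed for binary classification by \citet{BJM06} and for multiclass 0-1 classification by \citet{Zhang04} and \citet{TB07}. \citet{RA16} treated arbitrary loss matrices. Besides \eqref{eq:RA}, they showed that $\CCdim(L)$ is at most $n-1$ (Lemma~11) and at most the affine dimension of the columns of $L$ (Theorem~12). \citet{AA15} connected calibration with property elicitation, and \citet{RTA18} gave a surrogate of dimension $\lceil\log_2 n\rceil$ for the symmetric reject option loss with rejection cost at most $\frac12$.

To our knowledge, the flat bound of \citet{FFW21} is the strongest general lower bound available. The recent bounds for the $F_1$ and Jaccard losses \citep{Zhang26a,Zhang26b} are applications of \eqref{eq:RA}. Other work studies restricted classes of surrogates, such as polyhedral surrogates that embed the target loss \citep{FFW20,FFW24} and differentiable surrogates \citep{KTKF25}. A lower bound for such a class is not in general a lower bound on $\CCdim$.

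Our proofs draw on several known ideas. The use of approximate subgradients comes from the proof of \eqref{eq:RA}, and the projection step in our fixed-point map is the classical one for variational inequalities \citep{HS66}. \citet{CLMMPS15} showed that any matrix can be made incoherent by reducing the weights of a few rows. We need weights that vary continuously, and obtain them from a log-determinant potential of the kind used for radial isotropic position \citep{Barthe98,Forster02}; the resulting equations resemble those for M-estimators of scatter \citep{Maronna76}. The idea of describing a sparse low-rank matrix through a few of its rows comes from work on the minrank of random graphs \citep{GRW18,ABGMM20}. Our approximate version of it uses the sparsification theorem of \citet{BSS12}, and combines Maurey's empirical method \citep{Pisier81} with Dudley's inequality in the manner of \citet{RV08}.

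\subsection{Contributions of this Paper}

Write $\FS(L)$ for the best bound obtainable from \eqref{eq:RA}, and $\Fdim(L)$ for the flat bound (Section~\ref{sec:earlier}). Our results are as follows.
\begin{itemize}
\item A new necessary condition for a convex surrogate to be calibrated (Theorem~\ref{thm:necessary}). It assumes neither smoothness nor the existence of minimizers.
\item A strengthening of \eqref{eq:RA} for every loss matrix (Theorem~\ref{thm:main}):
\[
\CCdim(L)\ \ge\ \AFdim(L)\ \ge\ \Fdim(L)\ \ge\ \FS(L).
\]
We also give a linear-algebraic consequence that is convenient in applications (Theorem~\ref{thm:incoherent}).
\item The following separations, for losses with $n$ labels and $n+1$ predictions (Theorem~\ref{thm:separation}).
\end{itemize}
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccc}
Tournament & $\FS(L)$ & $\Fdim(L)$ & $\AFdim(L)$\\
\hline
Paley (explicit) & $\le1$ & $O(\ln n)$ & $\Omega(\sqrt n)$\\
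Uniformly random & $\le1$ & $O(\ln n)$ & $\Omega(n/\ln^3n)$\\
Randomly perturbed order, any integer $r\ge1$ & $\le1$ & $\le 8r-1$ & $\Omega(n^{1-4/r}/\ln^3n)$
\end{tabular}
\end{center}

\subsection{Organization}

Section~\ref{sec:prelims} fixes notation, recalls the earlier bounds and introduces our running example. Section~\ref{sec:conditions} gives the necessary condition for calibration, and Section~\ref{sec:ccdim} turns it into a lower bound. Section~\ref{sec:applications} applies the bound to classification with a reject option, and Section~\ref{sec:conclusion} discusses what remains open. Short proofs follow their statements; the others are in Section~\ref{sec:proofs}.

\section{Preliminaries, Examples, and Background}
\label{sec:prelims}

\subsection{Notation}

Let $[n]=\{1,\dots,n\}$, and let $\Delta_n$ be the probability simplex in $\R^n$. For $p\in\Delta_n$, the size of the support of $p$ is $\|p\|_0$, and $\Delta(p)$ is the face of $\Delta_n$ consisting of the distributions that vanish outside this support. The all-ones vector is $\one$ and the standard basis vectors are $e_y$. Inequalities between vectors are coordinatewise, and so is the negative part $x^-=\max(-x,0)$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm.

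The orthogonal projection onto a subspace $W\subseteq\R^n$ is $\Pi_W$. For $h>0$ we call $W$ \emph{$h$-incoherent} if $(\Pi_W)_{yy}=\|\Pi_We_y\|^2\le1/h$ for all $y\in[n]$. In that case $\dim W=\tr\Pi_W\le n/h$, and
\begin{equation}
\label{eq:incoherent}
\|x\|_\infty\le\frac{\|x\|}{\sqrt h},\qquad \|x\|_\infty\le\frac{\|x\|_1}{h}\qquad\forall x\in W.
\end{equation}
The first inequality holds because $x_y=\langle\Pi_We_y,x\rangle$. The second follows from the first and $\|x\|^2\le\|x\|_\infty\|x\|_1$.

\subsection{Losses, Surrogates and Calibration}

The entry $\ell_{yt}$ of a loss matrix $L\in\R_+^{n\times k}$ is the cost of prediction $t$ on label $y$, and $\ell_t$ denotes the $t$-th column. The regret of $t$ at $q\in\Delta_n$ and the \emph{trigger probability set} of $t$ are
\[
\reg_q(t)=q^\top\ell_t-\min_{s\in[k]}q^\top\ell_s,\qquad
\cQ_t=\{q\in\Delta_n:\reg_q(t)=0\}.
\]
A \emph{convex surrogate of dimension $d$} is a map $\psi:\cC\to\R_+^n$ with convex coordinates, defined on a nonempty convex set $\cC\subseteq\R^d$. We put $H_\psi(q)=\inf_{u\in\cC}q^\top\psi(u)$.

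\begin{defn}[Calibration; \citealp{RA16}]
The surrogate $\psi$ is \emph{$L$-calibrated} if there is a map $\pred:\cC\to[k]$ such that
\[
\inf\big\{q^\top\psi(u):u\in\cC,\ \reg_q(\pred(u))>0\big\}\ >\ H_\psi(q)\qquad\forall q\in\Delta_n.
\]
The least dimension of an $L$-calibrated convex surrogate is $\CCdim(L)$.
\end{defn}

\subsection{Feasible Subspaces and Flats}
\label{sec:earlier}

For $p\in\cQ_t$, the \emph{feasible subspace dimension} $\mu_{\cQ_t}(p)$ is the dimension of the space of vectors $v$ such that $p\pm\eps v\in\cQ_t$ for all small $\eps>0$. Let $\FS(L)$ be the maximum of the right side of \eqref{eq:RA} over all $t\in[k]$ and $p\in\cQ_t$.

\begin{defn}[Flat dimension]
A \emph{$d$-flat} is a set $F=\{q\in\Delta_n:Aq=0\}$ with $A\in\R^{d\times n}$. The \emph{flat dimension} $\Fdim(L)$ is the least $d\ge0$ such that every $p\in\Delta_n$ lies in a $d$-flat $F$ with $F\cap\Delta(p)\subseteq\cQ_t$ for some $t\in[k]$.
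\end{defn}

Since $\one^\top q=1$ on $\Delta_n$, any $d$ affine equations also define a $d$-flat. The following comparison is essentially due to \citet{FFW21}.

\begin{lem}
\label{lem:flat-FS}
Let $F$ be a $d$-flat containing $p$. If $F\cap\Delta(p)\subseteq\cQ_t$ for some $t$, then $F\cap\Delta(p)\subseteq\cQ_s$ for every $s$ with $p\in\cQ_s$. Consequently $\Fdim(L)\ge\FS(L)$.
\end{lem}
\begin{proof}
The polytope $F\cap\Delta(p)$ has dimension at least $\|p\|_0-1-d$, and $p$ is in its relative interior. The function $q\mapsto q^\top(\ell_s-\ell_t)$ is nonnegative on this polytope and vanishes at $p$, so it vanishes on the whole polytope. Hence the polytope lies in $\cQ_s$, and $\mu_{\cQ_s}(p)\ge\|p\|_0-1-d$.
\end{proof}

\citet{FFW21} consider surrogates on $\R^d$ that attain their minima, and require $F\subseteq\cQ_t$ in place of $F\cap\Delta(p)\subseteq\cQ_t$. The two requirements agree when $p$ has full support. Otherwise the single extra equation $\sum_{y:p_y=0}q_y=0$ confines a flat to $\Delta(p)$. Thus their formulation never gives a bound larger than $\Fdim(L)+1$.

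\subsection{Tournament Losses}

A \emph{tournament} $T$ on $[n]$ contains exactly one of the arcs $s\to y$ and $y\to s$ for each pair $s\ne y$. We write $O_s=\{s\}\cup\{y:s\to y\}$. Whenever tournaments are discussed, we assume $n\ge2$ and put
\[
\eta=n^{-3}.
\]

\begin{exmp}[Reject option with asymmetric costs]
\label{ex:reject}
The labels are $[n]$ and the predictions are $[n]\cup\{\bot\}$, where $\bot$ means `reject'. Rejecting always costs $1$, and predicting a class $s$ costs
\[
\ell_{ys}=\begin{cases}0&\text{if }y=s,\\ 1+\eta&\text{if }s\to y,\\ 1+5/\eta&\text{if }y\to s.\end{cases}
\]
\end{exmp}

Our results do not depend on these exact values. They hold on the following set of matrices, which contains Example~\ref{ex:reject} and has nonempty interior.

\begin{defn}[Losses of type $T$]
Let $L\in\R_+^{n\times(n+1)}$ have columns indexed by $[n]\cup\{\bot\}$. For $s\in[n]$, let $g_s=\ell_\bot-\ell_s$, with entries $g_{sy}=\ell_{y\bot}-\ell_{ys}$. We say that $L$ is \emph{of type $T$} if
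\[
1\le g_{ss}\le2,\qquad -2\eta\le g_{sy}\le-\eta\ \text{ when }s\to y,\qquad g_{sy}\le-5/\eta\ \text{ when }y\to s.
\]
\end{defn}

\begin{lem}
\label{lem:trigger}
Let $L$ be of type $T$. Then $\cQ_s=\{q\in\Delta_n:g_s^\top q\ge0\}$ for $s\in[n]$, these $n$ sets are pairwise disjoint, and $\cQ_\bot=\{q\in\Delta_n:g_s^\top q\le0\ \forall s\in[n]\}$.
\end{lem}
\begin{proof}
Suppose that $s\to y$, $g_s^\top q\ge0$ and $g_y^\top q\ge0$. The first inequality gives $q_s>0$ and $2q_s\ge\eta q_y$. The second gives $2\eta q_y\ge5q_s$. Together these give $4q_s\ge5q_s$, a contradiction. So at any $q$, at most one class is as good as $\bot$, and all the claims follow.
\end{proof}

\section{Conditions for Calibration}
\label{sec:conditions}

We first give the necessary condition (Section~\ref{sec:necessary}), and then construct the particular test to which we shall apply it (Section~\ref{sec:weights}).

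\subsection{A Necessary Condition for Calibration}
\label{sec:necessary}

It is convenient to work with a quantitative version of a flat contained in a trigger probability set.

\begin{defn}[Certificates and tests]
A matrix $A\in\R^{d\times n}$ is an \emph{$\eps$-certificate} for $L$ if there is a prediction $t\in[k]$ such that
\begin{equation}
\label{eq:certificate}
\reg_q(t)\ \le\ \eps+\|Aq\|\qquad\forall q\in\Delta_n.
\end{equation}
A \emph{test} in dimension $d$ is a continuous map $\pi:\R^{d\times n}\to\Delta_n$. The matrix $A$ \emph{passes} the test if $A\,\pi(A)=0$.
\end{defn}

Thus a test inspects the equations of a flat and names a distribution that the flat is required to contain.

\begin{thm}
\label{thm:necessary}
Let $L\in\R_+^{n\times k}$ have a calibrated convex surrogate of dimension $d$. Then for every $\eps>0$, every test in dimension $d$ is passed by some $\eps$-certificate for $L$.
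\end{thm}

In the proof, the columns of the certificate are centered and rescaled approximate subgradients of the functions $\psi_y$ at a point $u$. Brouwer's theorem lets us choose $u$ to be nearly optimal for the very distribution that the test names in response to this certificate.

\subsection{A Test that Balances the Labels}
\label{sec:weights}

A constant test $\pi\equiv p$ can be passed by a flat that fixes a few individual coordinates, through equations such as $q_y=p_y$. To rule this out, we use a test that takes probability away from any label on which the equations rely heavily. This reliance is measured by the diagonal entries of the matrix $K$ below, the ridge leverage scores.

\begin{lem}
\label{lem:weights}
Let $h,\eps>0$. There is a continuous map $w:\R^{d\times n}\to(0,1]^n$ with the following property. For every $A$, if $w=w(A)$, $B=A\diag(w)$ and $K=B^\top(\eps^2I+BB^\top)^{-1}B$, then
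\[
2h\,K_{yy}=1-w_y^2\qquad\forall y\in[n].
\]
\end{lem}
\begin{proof}
Let $a_1,\dots,a_n$ be the columns of $A$. For $x\in\R^n$ define
\[
\Phi_A(x)=2h\ln\det\Big(I+\eps^{-2}\sum_{y}e^{x_y}a_ya_y^\top\Big)+\sum_y\big(e^{x_y}-x_y\big).
\]
By the Cauchy--Binet formula, the determinant equals
\[
1+\sum_{\emptyset\ne S\subseteq[n]}\eps^{-2|S|}\det(A_S^\top A_S)\exp\Big(\sum_{y\in S}x_y\Big),
\]
where $A_S$ consists of the columns indexed by $S$. The coefficients are nonnegative, so the logarithm of this expression is nonnegative and convex. The second term of $\Phi_A$ is strictly convex and has bounded sublevel sets. Hence $\Phi_A$ has a unique minimizer $x(A)$.

If $A_j\to A$, the values $\Phi_{A_j}(x(A_j))\le\Phi_{A_j}(0)$ are bounded, so the sequence $x(A_j)$ is bounded. By joint continuity of $\Phi$, each of its limit points minimizes $\Phi_A$. Thus $x(\cdot)$ is continuous.

Put $w_y=\exp(x_y(A)/2)$. The equation $\partial\Phi_A/\partial x_y=0$ reads $2hK_{yy}+w_y^2-1=0$. Since $K_{yy}\ge0$, it also gives $w_y\le1$.
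\end{proof}

\section{Convex Calibration Dimension}
\label{sec:ccdim}

\subsection{Lower Bound on the Convex Calibration Dimension}

Theorem~\ref{thm:necessary} suggests the following quantity, whose definition involves only the loss matrix.

\begin{defn}[Adaptive flat dimension]
$\AFdim(L)$ is the least $d\ge0$ such that for every $\eps>0$, every test in dimension $d$ is passed by some $\eps$-certificate for $L$.
\end{defn}

\begin{thm}
\label{thm:main}
For every $L\in\R_+^{n\times k}$,
\[
\CCdim(L)\ \ge\ \AFdim(L)\ \ge\ \Fdim(L)\ \ge\ \FS(L).
\]
\end{thm}
\begin{proof}
The first inequality is Theorem~\ref{thm:necessary} and the third is Lemma~\ref{lem:flat-FS}. For the second we use a constant test and pass to a limit, as \citet{RA16} do in proving \eqref{eq:RA}.

Let $d=\AFdim(L)$ and $p\in\Delta_n$, and let $U$ be the linear span of $\Delta(p)$. For each $j\ge1$, the test $\pi\equiv p$ gives a $(1/j)$-certificate $A_j\in\R^{d\times n}$ with $A_jp=0$. The subspace $V_j=U\cap\ker A_j$ contains $p$ and has codimension at most $d$ in $U$. Pass to a subsequence along which \eqref{eq:certificate} holds with one fixed $t$ and the projections $\Pi_{V_j}$ converge. Their limit is $\Pi_V$ for a subspace $V\subseteq U$ that contains $p$ and has codimension at most $d$ in $U$. So $V\cap\Delta_n=F\cap\Delta(p)$ for some $d$-flat $F$.

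Let $q\in V\cap\Delta_n$ have the same support as $p$. The vectors $\Pi_{V_j}q$ lie in $U$ and converge to $q$, so they are eventually nonnegative. Normalizing them gives distributions $q_j\to q$ with $A_jq_j=0$. Then $\reg_{q_j}(t)\le1/j$, and hence $q\in\cQ_t$. A general $q\in V\cap\Delta_n$ is the limit of the points $(1-\lambda)q+\lambda p$ as $\lambda\downarrow0$, and $\cQ_t$ is closed. Therefore $F\cap\Delta(p)\subseteq\cQ_t$.
\end{proof}

\subsection{An Algebraic Form of the Bound}

By linear programming duality, the flat condition at the uniform distribution asks for a prediction $t$ and a subspace $W\subseteq\one^\perp$ of dimension at most $d$ such that each difference $\ell_t-\ell_s$ is bounded above by a vector of $W$. The next theorem says that $W$ can also be taken incoherent. The price is an arbitrarily small error, together with weights on the labels, all but $O(hd)$ of which are at least $\frac12$.

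\begin{thm}
\label{thm:incoherent}
Let $L\in\R_+^{n\times k}$, $d=\AFdim(L)$ and $h,\eps>0$. Then there are a prediction $t\in[k]$, weights $w\in(0,1]^n$ and a subspace $W\subseteq\one^\perp$ such that:
\begin{enumerate}
\item[(a)] $\sum_y(1-w_y^2)\le2hd$;
\item[(b)] $W$ is $h$-incoherent and $\dim W\le d$;
\item[(c)] for every $s\in[k]$ there is $m_s\in W$ with $m_{sy}\ge w_y(\ell_{yt}-\ell_{ys})-2\eps$ for all $y\in[n]$.
\end{enumerate}
\end{thm}
\begin{proof}
Use the test $\pi(A)=w(A)/\|w(A)\|_1$, with $w(\cdot)$ from Lemma~\ref{lem:weights}. Let $A$ be an $\eps$-certificate that passes it, let $t$ be as in \eqref{eq:certificate}, and let $w,B,K$ be as in the lemma. Passing the test means that $B\one=0$.

Let $W$ be the span of the right singular vectors of $B$ whose singular values are at least $\eps$. It lies in the row space of $B$, so $W\subseteq\one^\perp$ and $\dim W\le d$. A right singular vector with singular value $\sigma$ is an eigenvector of $K$ with eigenvalue $\sigma^2/(\eps^2+\sigma^2)$. Hence $\tr K\le d$ and $\Pi_W\preceq2K$. By Lemma~\ref{lem:weights}, the first fact gives (a), and the second gives $(\Pi_W)_{yy}\le(1-w_y^2)/h\le1/h$, which completes (b).

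For (c), fix $s$. By \eqref{eq:certificate},
\[
\max_{q\in\Delta_n}\ \min_{\|\xi\|\le1}\ q^\top(\ell_t-\ell_s-A^\top\xi)\ \le\ \eps.
\]
The minimax theorem gives one $\xi$ with $\|\xi\|\le1$ and $\ell_t-\ell_s\le A^\top\xi+\eps\one$. Multiplying coordinate $y$ by $w_y\le1$, we get $w_y(\ell_{yt}-\ell_{ys})\le(B^\top\xi)_y+\eps$. Put $m_s=\Pi_WB^\top\xi$. By the choice of $W$ we have $\|B^\top\xi-m_s\|\le\eps$, and (c) follows.
\end{proof}

\section{Applications to Classification with a Reject Option}
\label{sec:applications}

We now compare the bounds on tournament losses. We show that the earlier bounds are small (Section~\ref{sec:small}), that the new bound is large (Sections~\ref{sec:spectral} and~\ref{sec:random}), and then combine the estimates (Section~\ref{sec:separation}).

\subsection{The Earlier Bounds}
\label{sec:small}

A set $D\subseteq X$ \emph{dominates} $X\subseteq[n]$ if for each $s\in X\setminus D$ there is $y\in D$ with $y\to s$. Let $\gamma(T)$ be the least number such that every $X\subseteq[n]$ has a dominating subset of size at most $\gamma(T)$. Every tournament satisfies
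\begin{equation}
\label{eq:domination}
\gamma(T)\le\log_2n+1.
\end{equation}
Indeed, one can repeatedly choose a vertex that has arcs to at least half of the other remaining vertices, and delete it along with those vertices \citep{Erdos63}.

\begin{prop}
\label{prop:earlier}
If $L$ is of type $T$, then $\FS(L)\le1\le\Fdim(L)\le4\gamma(T)+3$.
\end{prop}

The reason is that a moderate probability on a label $y$ makes every prediction $s$ with $y\to s$ worse than rejecting. So it is essentially enough to fix the probabilities of a small dominating set. These are exactly the equations that incoherence excludes.

\subsection{A Spectral Bound and an Explicit Example}
\label{sec:spectral}

For tournament losses, Theorem~\ref{thm:incoherent} takes the following form. Note that $\AFdim(L)\ge1$ by Theorem~\ref{thm:main} and Proposition~\ref{prop:earlier}.

\begin{lem}
\label{lem:witness}
Let $L$ be of type $T$, let $d=\AFdim(L)$, and suppose that $h=n/(8d)$ is at least $4$. Then there are an $h$-incoherent subspace $W\subseteq\one^\perp$ with $\dim W\le d$, a set $J\subseteq[n]$ with $|J|\ge n/2$, and vectors $x_s\in W$ for $s\in J$, such that
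\[
\|x_s\|_1=1\qquad\text{and}\qquad x_{sy}\ge-6\eta\quad\forall y\in O_s.
\]
\end{lem}
\begin{proof}
Here $n\ge32$. Apply Theorem~\ref{thm:incoherent} with $2\eps=\eta/(20n)$, and let $J=\{y:w_y\ge\frac12\}$. By (a), $\frac34(n-|J|)\le2hd=n/4$, so $|J|\ge n/2$.

We claim that $t=\bot$. Suppose instead that $t\in[n]$, and let $m=m_\bot$. By (c), $m_y\ge w_y\eta-2\eps$ for all $y\ne t$. Since $\one^\top m=0$, \eqref{eq:incoherent} gives
\[
\|m\|_1=2\|m^-\|_1\le2\|m\|_\infty+4n\eps\le\tfrac12\|m\|_1+4n\eps.
\]
Thus $\|m\|_1\le8n\eps=\eta/5$. But any $y\in J\setminus\{t\}$ has $m_y\ge\eta/2-2\eps>\eta/5$, a contradiction.

Since $t=\bot$, (c) gives $m_{sy}\ge w_yg_{sy}-2\eps$ for $s,y\in[n]$. For $s\in J$ we get $m_{ss}\ge\frac14$, and hence $\|m_s\|_1\ge\frac12$ because $\one^\top m_s=0$. We also get $m_{sy}\ge-3\eta$ for $y\in O_s$. Take $x_s=m_s/\|m_s\|_1$.
\end{proof}

Each $x_s$ sums to zero and is almost nonnegative on $O_s$. This cannot happen if $O_s$ is a representative sample of the coordinates of $W$. A spectral condition on $T$ forces most of the sets $O_s$ to be representative.

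\begin{thm}
\label{thm:spectral}
Let $\Sigma\in\{\pm1\}^{n\times n}$ have $\Sigma_{sy}=1$ exactly when $y\in O_s$. Then every $L$ of type $T$ satisfies
\[
\AFdim(L)\ \ge\ \frac{n}{32\,\|\Sigma\|}.
\]
\end{thm}

\begin{exmp}[Paley tournament]
\label{ex:paley}
Let $n\equiv3\pmod4$ be prime, and let $s\to y$ when $y-s$ is a nonzero square modulo $n$. The matrix $S=\Sigma-I$ is skew-symmetric and satisfies the classical identity $S^\top S=nI-\one\one^\top$. Hence $\Sigma^\top\Sigma=(n+1)I-\one\one^\top$. Every loss of this type therefore has $\AFdim(L)\ge n/(32\sqrt{n+1})$.
\end{exmp}

\subsection{Random Tournaments}
\label{sec:random}

Since $\|\Sigma\|\ge\sqrt n$, Theorem~\ref{thm:spectral} cannot give more than order $\sqrt n$. To go further, we show that few matrices can arise in Lemma~\ref{lem:witness}, up to approximation. Let $\cM_h$ be the set of $n\times n$ matrices whose rows have $\ell_1$ norm at most $1$ and lie in a common $h$-incoherent subspace. The subspace may depend on the matrix.

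\begin{lem}
\label{lem:cover}
Let $1\le h\le n$ and let $N\ge1$ be an integer. Then $\cM_h$ can be covered by at most $(2n+1)^{17nN}$ Frobenius balls of radius $7\sqrt{n/(hN)}$.
\end{lem}

For $0<\rho\le\frac12$, let $\cT(n,\rho)$ be the following random tournament. Independently for each pair $i<j$, it contains $j\to i$ with probability $\rho$, and $i\to j$ otherwise. The case $\rho=\frac12$ is the uniform distribution.

\begin{thm}
\label{thm:random}
There is an absolute constant $c_0>0$ such that, with probability at least $1-2e^{-n}$ over $T\sim\cT(n,\rho)$, every $L$ of type $T$ satisfies
\[
\AFdim(L)\ \ge\ \frac{c_0\,\rho^2n}{\ln^3n}.
\]
\end{thm}

\subsection{Separations and Tightness}
\label{sec:separation}

\begin{thm}
\label{thm:separation}
There is an absolute constant $c>0$ such that the following hold for all $n\ge2$. In each case the conclusion holds for every loss $L$ of type $T$, and $\FS(L)\le1$.
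\begin{enumerate}
\item[(a)] If $T$ is a Paley tournament, then
\[
\Fdim(L)\le4\log_2n+7,\qquad \CCdim(L)\ge\AFdim(L)\ge c\sqrt n.
\]
\item[(b)] For all but a fraction $2e^{-n}$ of the tournaments $T$ on $[n]$,
\[
\Fdim(L)\le4\log_2n+7,\qquad \CCdim(L)\ge\AFdim(L)\ge\frac{c\,n}{\ln^3n}.
\]
\item[(c)] For every integer $r\ge1$ there is a tournament $T$ on $[n]$ for which
\[
\Fdim(L)\le8r-1,\qquad \CCdim(L)\ge\AFdim(L)\ge\frac{c\,n^{1-4/r}}{\ln^3n}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
We use Theorem~\ref{thm:main} and Proposition~\ref{prop:earlier} throughout. Part (a) follows from \eqref{eq:domination} and Example~\ref{ex:paley}. Part (b) follows from \eqref{eq:domination} and Theorem~\ref{thm:random} with $\rho=\frac12$.

For (c), draw $T\sim\cT(n,\rho)$ with $\rho=\frac12n^{-2/r}$. Call a pair of $r$-element sets $R,R'\subseteq[n]$ \emph{reversed} if $\max R<\min R'$ and all $r^2$ arcs between them point from $R'$ to $R$. The probability that a reversed pair exists is at most $n^{2r}\rho^{r^2}=2^{-r^2}\le\frac12$. Since $\frac12+2e^{-n}<1$, some $T$ has no reversed pair and satisfies the conclusion of Theorem~\ref{thm:random}. This gives the lower bound.

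Let $X\subseteq[n]$ have more than $r$ elements, and let $R$ consist of its $r$ smallest. As there is no reversed pair, at most $r-1$ elements of $X\setminus R$ receive no arc from $R$. Adding them to $R$ gives a dominating subset of $X$. Smaller sets dominate themselves. So $\gamma(T)\le2r-1$ and $\Fdim(L)\le8r-1$.
\end{proof}

Since $\CCdim(L)\le n-1$, part (b) shows that for almost all tournaments the new bound determines $\CCdim(L)$ up to a factor $O(\ln^3n)$, whereas the flat bound is exponentially smaller. Part (c) with $r=5$ shows that $\CCdim$ is unbounded on losses of flat dimension at most $39$. Taking $r=\lceil5/\delta\rceil$ for a fixed $\delta\in(0,1)$ gives flat dimension $O(1/\delta)$ and convex calibration dimension $\Omega(n^{1-\delta})$.

\section{Conclusion}
\label{sec:conclusion}

We have strengthened the general lower bound on the convex calibration dimension by letting the test distribution depend on the surrogate. The improvement can be from a constant to $n^{1-\delta}$, and it occurs on open sets of loss matrices. Thus a loss can be hard for convex surrogates even though the optimal decision at each single distribution is certified by a few linear equations.

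We do not claim that the adaptive flat dimension characterizes $\CCdim$. It is open whether $\CCdim(L)$ is bounded by a function of $\AFdim(L)$. We have also not determined the right power of the logarithm in Theorem~\ref{thm:separation}(b). Finally, our examples have cost ratios polynomial in $n$, and it would be interesting to know how large the gap can be for losses with bounded integer entries.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:necessary}}

We first recall that calibration holds uniformly over the simplex. This is known \citep[see][]{TB07,RA16}, and we include the short proof.

\begin{lem}
\label{lem:uniform}
Let $\psi$ be $L$-calibrated with the map $\pred$. Then $H_\psi$ is continuous on $\Delta_n$. Moreover, for every $\eps>0$ there is $\delta>0$ such that for all $q\in\Delta_n$ and $u\in\cC$,
\begin{equation}
\label{eq:uniform}
q^\top\psi(u)\le H_\psi(q)+3\delta\quad\Longrightarrow\quad\reg_q(\pred(u))\le\eps.
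\end{equation}
\end{lem}
\begin{proof}
Let $q_j\to q$ in $\Delta_n$, and put $\theta_j=\min_{y:q_y>0}q_{jy}/q_y$. Then $\theta_j\to1$ and $q_j\ge\theta_jq$. Since $\psi\ge0$, we have $H_\psi(q_j)\ge\theta_jH_\psi(q)$, so $H_\psi$ is lower semicontinuous. It is upper semicontinuous because it is an infimum of linear functions.

Suppose no $\delta$ works for some $\eps$. Then there are $q_j,u_j$ with $q_j^\top\psi(u_j)\le H_\psi(q_j)+1/j$ and $\reg_{q_j}(\pred(u_j))>\eps$. Along a subsequence, $q_j\to q$ and $\pred(u_j)=t$ is constant, so $\reg_q(t)\ge\eps$. On the other hand,
\[
\theta_j\,q^\top\psi(u_j)\le q_j^\top\psi(u_j)\le H_\psi(q_j)+1/j\ \longrightarrow\ H_\psi(q).
\]
Thus $q^\top\psi(u_j)\to H_\psi(q)$, which contradicts calibration at $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
Let $\psi:\cC\to\R_+^n$ be convex and $L$-calibrated, with $\cC\subseteq\R^d$. Fix $\eps>0$ and a test $\pi$, and take $\delta$ from Lemma~\ref{lem:uniform}.

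\medskip\noindent\emph{Step 1: a compact domain.}
By convexity, the infimum of $q^\top\psi$ over $\cC$ equals its infimum over $\relint(\cC)$. So the relatively open sets
\[
\{q\in\Delta_n:q^\top\psi(u)<H_\psi(q)+\delta\},\qquad u\in\relint(\cC),
\]
cover $\Delta_n$. Choose a finite subcover, and let $\cB\subseteq\relint(\cC)$ be the convex hull of the corresponding points $u$. Then $\cB$ is compact, $\psi$ is continuous on $\cB$, and
\begin{equation}
\label{eq:compact}
\min_{u'\in\cB}q^\top\psi(u')\le H_\psi(q)+\delta\qquad\forall q\in\Delta_n.
\end{equation}

\medskip\noindent\emph{Step 2: continuous approximate subgradients.}
We construct a continuous map $G:\cB\to\R^{d\times n}$ such that
\begin{equation}
\label{eq:subgradient}
\psi(u')\ \ge\ \psi(u)+G(u)^\top(u'-u)-\delta\one\qquad\forall u,u'\in\cB.
\end{equation}
Each $v\in\cB$ lies in $\relint(\cC)$, so there is a matrix $G_v$ whose $y$-th column is a subgradient of $\psi_y$ at $v$. For $u,u'\in\cB$,
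\[
\psi(u')\ \ge\ \psi(v)+G_v^\top(u'-v)\ =\ \psi(u)+G_v^\top(u'-u)-\big[\psi(u)-\psi(v)-G_v^\top(u-v)\big].
\]
The bracket does not depend on $u'$, and it is at most $\delta\one$ for all $u$ in a relatively open neighborhood of $v$ in $\cB$. Cover $\cB$ by finitely many of these neighborhoods, and take a continuous partition of unity $(\phi_v)$ subordinate to the cover. Then $G(u)=\sum_v\phi_v(u)G_v$ satisfies \eqref{eq:subgradient}.

\medskip\noindent\emph{Step 3: the fixed point.}
Let $R>0$ be at least the diameter of $\cB$, let $\Lambda>0$ be at least the largest entry of $L$, and put $\kappa=R\Lambda/\delta$. For $(u,p)\in\cB\times\Delta_n$ define
\[
A(u,p)=\kappa\,G(u)\,(I-p\one^\top),
\]
so that $A(u,p)\,q=\kappa\,G(u)(q-p)$ for all $q\in\Delta_n$. Let $\operatorname{proj}_{\cB}$ be the Euclidean projection onto $\cB$. The map
\[
(u,p)\ \longmapsto\ \Big(\operatorname{proj}_{\cB}\big(u-G(u)p\big),\ \pi\big(A(u,p)\big)\Big)
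\]
is continuous from the compact convex set $\cB\times\Delta_n$ to itself. By Brouwer's theorem it has a fixed point $(u,p)$. Write $G=G(u)$ and $A=A(u,p)$. Then $A\,\pi(A)=Ap=0$, so $A$ passes the test. The equation $u=\operatorname{proj}_{\cB}(u-Gp)$ gives
\begin{equation}
\label{eq:VI}
\langle Gp,\,u'-u\rangle\ge0\qquad\forall u'\in\cB.
\end{equation}

\medskip\noindent\emph{Step 4: $A$ is a certificate.}
Let $t=\pred(u)$ and $q\in\Delta_n$. Let $u'$ attain the minimum in \eqref{eq:compact}. By \eqref{eq:subgradient} and \eqref{eq:VI},
\begin{align*}
q^\top\psi(u)&\le q^\top\psi(u')+\delta-\langle Gq,\,u'-u\rangle\\
&\le H_\psi(q)+2\delta-\langle G(q-p),\,u'-u\rangle
\ \le\ H_\psi(q)+2\delta+\frac{\delta}{\Lambda}\|Aq\|.
\end{align*}
If $\|Aq\|\le\Lambda$, then \eqref{eq:uniform} gives $\reg_q(t)\le\eps$. Otherwise $\reg_q(t)\le\Lambda<\|Aq\|$. In both cases \eqref{eq:certificate} holds.
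\end{proof}

\subsection{Proof of Proposition~\ref{prop:earlier}}

\begin{proof}
Let $p\in\cQ_t$. By Lemma~\ref{lem:trigger}, there is at most one $s$ with $g_s^\top p=0$. Consider a vector $v$ that vanishes outside the support of $p$, is orthogonal to $\one$, and is orthogonal to this $g_s$ if it exists. Then $p\pm\eps v\in\cQ_t$ for small $\eps$. So $\mu_{\cQ_t}(p)\ge\|p\|_0-2$, and $\FS(L)\le1$. The only $0$-flat is $\Delta_n$, and no trigger probability set contains both $e_1$ and $e_2$. So $\Fdim(L)\ge1$.

For the upper bound, fix $p\in\Delta_n$. If $p\in\cQ_s$ for some $s\in[n]$, then the single equation $g_s^\top q=g_s^\top p$ defines a flat through $p$ inside $\cQ_s$.

Otherwise $p\in\cQ_\bot$. Let $X$ be the support of $p$, and let $p^*=p_{y^*}$ be its largest entry. Partition $X$ into
\[
X_1=\Big\{s:p_s>\frac{p^*}{2n^2}\Big\},\qquad
X_2=\Big\{s:\frac{p^*}{4n^4}<p_s\le\frac{p^*}{2n^2}\Big\},\qquad
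X_3=\Big\{s:0<p_s\le\frac{p^*}{4n^4}\Big\}.
\]
For $i=1,2$, let $D_i\subseteq X_i$ dominate $X_i$, with $|D_i|\le\gamma(T)$. Put $D=D_1\cup D_2\cup\{y^*\}$. Let $F$ be the flat defined by
\[
\sum_{y\in X}\frac{q_y}{p_y}=|X|,\qquad\text{and}\qquad q_y=p_y,\quad g_y^\top q=g_y^\top p\quad\forall y\in D.
\]
It contains $p$ and uses at most $1+2(2\gamma(T)+1)=4\gamma(T)+3$ equations.

Let $q\in F\cap\Delta(p)$. The first equation gives $q_s\le np_s$ for all $s$. Recall that $g_{sy}\le-\eta$ whenever $y\ne s$. We check that $g_s^\top q\le0$ for every $s\in[n]$.
\begin{itemize}
\item If $s\notin X$, then $q_s=0$, so $g_s^\top q<0$.
\item If $s\in D$, then $g_s^\top q=g_s^\top p\le0$.
\item If $s\in X_3$, then $s\ne y^*$ and $g_s^\top q\le2np_s-\eta p^*\le p^*/(2n^3)-p^*/n^3<0$.
\item If $s\in X_i\setminus D$ with $i\in\{1,2\}$, choose $y\in D_i$ with $y\to s$. Then $p_s\le2n^2p_y$, so $g_s^\top q\le2np_s-5n^3p_y\le-n^3p_y<0$.
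\end{itemize}
Hence $F\cap\Delta(p)\subseteq\cQ_\bot$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spectral}}

\begin{proof}
Let $d=\AFdim(L)$, $h=n/(8d)$ and $\lambda=\|\Sigma\|\ge1$. If $h<4$, then $d>n/32$ and we are done. Otherwise $n\ge32$, and we take $W$, $J$ and the vectors $x_s$ from Lemma~\ref{lem:witness}. Write $\Pi=\Pi_W$, let $\sigma_s$ be the $s$-th row of $\Sigma$ as a column vector, and let $D_s=\diag(\sigma_s)$.

Let $Z=\Pi/h+\Pi\circ\Pi$, where $\circ$ is the entrywise product. This matrix is positive semidefinite, and $\tr Z\le2d/h$ by incoherence. Moreover,
\[
\sigma_s^\top Z\sigma_s=\frac{\|\Pi\sigma_s\|^2}{h}+\|\Pi D_s\Pi\|_F^2,\qquad
\sum_{s=1}^n\sigma_s^\top Z\sigma_s=\tr(Z\,\Sigma^\top\Sigma)\le\frac{2\lambda^2d}{h}.
\]
Define $\theta>0$ by $\theta^2=4\lambda^2d/(hn)=32\lambda^2d^2/n^2$. Since $|J|\ge n/2$, some $s\in J$ has $\sigma_s^\top Z\sigma_s\le\theta^2$. For this $s$ we have $\|\Pi\sigma_s\|\le\theta\sqrt h$ and $\|\Pi D_s\Pi\|\le\theta$.

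Let $x=x_s$. Using $x=\Pi x$, $\one^\top x=0$ and $x_y\ge-6\eta$ on $O_s$, we obtain
\begin{align*}
2\sum_{y\in O_s}x_y^2&=\|x\|^2+x^\top D_sx\ \ge\ (1-\theta)\|x\|^2,\\
2\sum_{y\in O_s}|x_y|&=\sigma_s^\top x+4\sum_{y\in O_s}x_y^-\ \le\ \theta\sqrt h\,\|x\|+24n\eta.
\end{align*}
By \eqref{eq:incoherent}, the first sum is at most $\|x\|/\sqrt h$ times the second. Since $\|x\|\ge n^{-1/2}$ and $h\ge4$, it follows that
\[
1-2\theta\ \le\ \frac{24n\eta}{\sqrt h\,\|x\|}\ \le\ 12\,n^{-3/2}\ \le\ \frac12.
\]
Thus $\theta\ge\frac14$, which gives $d\ge n/(\sqrt{512}\,\lambda)\ge n/(32\lambda)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}

The proof uses two known tools.

\medskip\noindent\textbf{Sparsification.}
Let $U\subseteq\R^n$ be a subspace. Then there are weights $c_1,\dots,c_n\ge0$, at most $4\dim U$ of them nonzero, such that
\begin{equation}
\label{eq:BSS}
\|v\|^2\ \le\ \sum_{s=1}^nc_sv_s^2\ \le\ 9\|v\|^2\qquad\forall v\in U.
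\end{equation}
This is Theorem~3.1 of \citet{BSS12}, with their parameter $d$ equal to $4$, applied to the rows of a matrix whose columns are an orthonormal basis of $U$.

\medskip\noindent\textbf{Maurey's empirical method.}
Let $\cZ_N$ be the set of averages of $N$ vectors from $\{0,\pm e_1,\dots,\pm e_n\}$, with repetition allowed, so that $|\cZ_N|\le(2n+1)^N$. If $\|x\|_1\le1$ and $Q$ is a linear map on $\R^n$, then some $z\in\cZ_N$ satisfies
\begin{equation}
\label{eq:Maurey}
\|Q(x-z)\|^2\ \le\ \frac1N\max_y\|Qe_y\|^2.
\end{equation}
To see this, consider the random vector that equals $\operatorname{sign}(x_y)e_y$ with probability $|x_y|$ for each $y$, and $0$ with the remaining probability. It has mean $x$, so the average of $N$ independent copies satisfies \eqref{eq:Maurey} in expectation.

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $b=\lfloor n/h\rfloor\ge1$ and $N_1=\lceil hN\rceil\le2hN$.

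We first build a small family $\cW$ of $h$-incoherent subspaces. Consider each tuple of $8b$ vectors from $\cZ_{N_1}$. If some $h$-incoherent subspace is within distance $N_1^{-1/2}$ of every vector of the tuple, choose one such subspace and put it in $\cW$. Then
\[
|\cW|\le(2n+1)^{8bN_1}\le(2n+1)^{16nN}.
\]

Now let $M\in\cM_h$, with rows $x_1,\dots,x_n$ in an $h$-incoherent subspace $W$. The rank of $M$ is at most $\dim W\le b$. Let $U$ be the span of $\one$ and the columns of $M$, so that $\dim U\le2b$. Take weights as in \eqref{eq:BSS}. Their support $S$ has at most $8b$ elements, and the choice $v=\one$ gives $\sum_sc_s\le9n$.

For each $s\in S$, use \eqref{eq:Maurey} with $Q=I$ to find $z_s\in\cZ_{N_1}$ with $\|x_s-z_s\|\le N_1^{-1/2}$. Pad these vectors with zeros to form a tuple of length $8b$. The subspace $W$ is within distance $N_1^{-1/2}$ of every vector of this tuple, so the same is true of some $W'\in\cW$. With $\Pi'=\Pi_{W'}$, the triangle inequality gives
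\[
\|(I-\Pi')x_s\|\le2N_1^{-1/2}\qquad\forall s\in S.
\]
Every column of $M(I-\Pi')$ lies in $U$. Applying \eqref{eq:BSS} to each column and summing, we get
\[
\|M(I-\Pi')\|_F^2\ \le\ \sum_{s\in S}c_s\|(I-\Pi')x_s\|^2\ \le\ \frac{36\,n}{hN}.
\]

Finally, apply \eqref{eq:Maurey} with $Q=\Pi'$ to each of the $n$ rows of $M$. Since $W'$ is $h$-incoherent, this gives a matrix $Z$ with rows in $\cZ_N$ and $\|(M-Z)\Pi'\|_F^2\le n/(hN)$. Therefore $\|M-Z\Pi'\|_F\le7\sqrt{n/(hN)}$. The number of possible centers $Z\Pi'$ is at most $(2n+1)^{nN}|\cW|\le(2n+1)^{17nN}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

We use the tail form of Dudley's inequality \citep[Theorem~8.1.6]{Vershynin18}. Let $(X_M)$ be a random process indexed by a bounded set $\cM$ of matrices, such that
\begin{equation}
\label{eq:increments}
\Pr\big(|X_M-X_{M'}|>a\big)\le2\exp\big(-a^2/\|M-M'\|_F^2\big)\qquad\forall a>0,\ M\ne M'.
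\end{equation}
Let $\cN(\tau)$ be the least number of Frobenius balls of radius $\tau$, centered in $\cM$, that cover $\cM$. Then for each $v\ge0$, with probability at least $1-2e^{-v^2}$,
\begin{equation}
\label{eq:Dudley}
\sup_{M,M'\in\cM}|X_M-X_{M'}|\ \le\ C\Big(\int_0^\infty\sqrt{\ln\cN(\tau)}\,d\tau+v\operatorname{diam}(\cM)\Big).
\end{equation}
Here and below, $C$ denotes an absolute constant whose value may change from line to line.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Put $h=C_0\,\rho^{-2}\ln^3n$, where $C_0\ge10$ is an absolute constant chosen at the end. Then $h\ge4$. We show that, with the stated probability, every $L$ of type $T$ has $\AFdim(L)>n/(8h)$. Since $\AFdim(L)\ge1$, we may assume $h\le n/8$.

\medskip\noindent\emph{Step 1: a random process.}
Let $\chi_{sy}$ be the indicator of the event $y\in O_s$. Then $\E\chi_{sy}\ge\rho$ for all $s,y$. For $M\in\cM_h$ define
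\[
X_M=\sum_{s,y}\big(\E\chi_{sy}-\chi_{sy}\big)M_{sy}^-.
\]
Given $M$ and $M'$, let $Y=M^--(M')^-$, so that $\|Y\|_F\le\|M-M'\|_F$. We have $\chi_{ss}=1$, and $\chi_{ys}=1-\chi_{sy}$ for $s\ne y$. Hence
\[
X_M-X_{M'}=\sum_{s<y}\big(\E\chi_{sy}-\chi_{sy}\big)(Y_{sy}-Y_{ys}).
\]
The terms are independent, and $\sum_{s<y}(Y_{sy}-Y_{ys})^2\le2\|M-M'\|_F^2$. So Hoeffding's inequality gives \eqref{eq:increments}.

\medskip\noindent\emph{Step 2: the process is uniformly small.}
By \eqref{eq:incoherent}, each row of a matrix in $\cM_h$ has squared norm at most $1/h$. So $\cM_h$ lies in the ball of radius $\sqrt{n/h}$ about $0\in\cM_h$, and $\cN(\tau)=1$ for $\tau\ge\sqrt{n/h}$.

For $\tau<\sqrt{n/h}$, apply Lemma~\ref{lem:cover} with $N=\lceil196\,n/(h\tau^2)\rceil\le197\,n/(h\tau^2)$. The balls have radius at most $\tau/2$, and moving their centers into $\cM_h$ at most doubles the radius. Thus
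\[
\ln\cN(\tau)\le\frac{C\,n^2\ln n}{h\tau^2}.
\]
For $\tau\le1/n$ we use instead the volume bound $\cN(\tau)\le(3\sqrt n/\tau)^{n^2}$. Together these give
\[
\int_0^\infty\!\sqrt{\ln\cN(\tau)}\,d\tau
\ \le\ \int_0^{1/n}\!n\sqrt{\ln\frac{3\sqrt n}{\tau}}\,d\tau+Cn\sqrt{\frac{\ln n}{h}}\int_{1/n}^{\sqrt n}\frac{d\tau}{\tau}
\ \le\ \frac{Cn\ln^{3/2}n}{\sqrt h},
\]
because the first integral is at most $C\sqrt{\ln n}$ and $h\le n$. Apply \eqref{eq:Dudley} with $v=\sqrt n$, and note that $X_0=0$. With probability at least $1-2e^{-n}$,
\begin{equation}
\label{eq:small}
\sup_{M\in\cM_h}X_M\ \le\ \frac{C_1n\ln^{3/2}n}{\sqrt h}\ =\ \frac{C_1}{\sqrt{C_0}}\,\rho n,
\end{equation}
where the absolute constant $C_1$ does not depend on $C_0$.

\medskip\noindent\emph{Step 3: a small dimension would make the process large.}
Fix $T$ satisfying \eqref{eq:small}, and suppose that some $L$ of type $T$ has $d=\AFdim(L)\le n/(8h)$. Then $n/(8d)\ge h\ge4$, so Lemma~\ref{lem:witness} applies, and the subspace it provides is $h$-incoherent. Let $M$ have rows $x_s$ for $s\in J$ and zero rows elsewhere. Then $M\in\cM_h$.

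Each nonzero row sums to zero and has $\ell_1$ norm $1$, so its negative part sums to $\frac12$. Also $M_{sy}^-\le6\eta$ whenever $\chi_{sy}=1$. Therefore
\[
X_M\ \ge\ \rho\,\frac{|J|}{2}-6\eta n^2\ \ge\ \frac{\rho n}{4}-\frac6n\ \ge\ \frac{\rho n}{8}.
\]
The last step uses $\rho n\ge\rho^2n\ge8C_0\ln^3n\ge24$, which follows from $h\le n/8$. This contradicts \eqref{eq:small} once $\sqrt{C_0}>8C_1$. The theorem follows with $c_0=1/(8C_0)$.
\end{proof}

\end{document}
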